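# Robustly Axiomatizing Causal Reasoning: An Exponential Lower Bound for Binary Models with Unique Solutions

Claude

*Autonomous unpublished manuscript*

## Abstract

Halpern's completeness theorem implies that a collection of answers to counterfactual questions comes from a causal model if it satisfies every instance of his axioms. This paper asks whether satisfying *most* instances forces the answers to be *close* to those of a model. The setting is that of $n$ binary endogenous variables in a single context, with closeness measured under uniformly random interventions. For recursive models the answer is yes, with a polynomial loss. For models with unique solutions it is no, for every sound system of axioms of subexponential size and every weighting of its instances. More generally, for each fixed $\eta>0$, an adaptive randomized procedure needs $2^{\Omega(n)}$ queries to distinguish the answers of a model with unique solutions from answers that no such model matches on more than a fraction $1/2+\eta$ of the questions. The fraction $1/2$ is optimal, and the query bound is optimal up to the constant in the exponent.

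## 1. Introduction

Building on work of Galles and Pearl (1998), Halpern (2000) gave complete axiomatizations of counterfactual reasoning with structural equations. Among the classes he treated are the recursive models and the larger class of models whose equations have a unique solution under every intervention. His theorem provides a way of auditing a black box that answers counterfactual questions: if the answers obey the axioms, then some model in the class produces all of them.

There are exponentially many axiom instances, so an auditor can only sample them. This is how the axioms have come to be used. Monteiro, De Sousa Ribeiro, Pawlowski, Castro, and Glocker (2023) appeal to soundness and completeness to motivate scoring counterfactual image generators by how nearly they obey versions of the axioms. But completeness by itself says nothing about answers that *nearly* obey the axioms. For that we need what Rubinfeld and Sudan (1996) call a *robust* characterization, one in which few violations imply small distance from a model.

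In this paper, I determine how far the completeness theorem can be strengthened in this direction. I consider $n$ binary endogenous variables and no exogenous ones (equivalently, one fixed context), and measure distance under uniformly random interventions. The results are as follows.

1. For recursive models, the strengthening holds. The distance to a recursive model is bounded in terms of the rates at which the axioms fail, and polynomially many spot checks suffice.
2. For models with unique solutions, it fails, and new axioms do not help. Given any weighted collection of valid formulas of subexponential size, some set of answers violates only an exponentially small weight of them, while no model with unique solutions predicts those answers appreciably better than a coin toss.
3. Adaptive questioning does not help either. Distinguishing such answers from those of a model with unique solutions takes $2^{\Theta(n)}$ queries, even with unlimited computation.

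As far as I know, no robustness theorem or testing lower bound was previously known for these classes. Complexity results for causal logics (Halpern, 2000; Mossé, Ibeling, & Icard, 2024; Dörfler, van der Zander, Bläser, & Liśkiewicz, 2025) concern exact satisfiability of a given formula. De Sousa Ribeiro, Santhirasekaram, and Glocker (2025) caution that good axiom scores do not identify the *true* model. The question here is whether they guarantee closeness to *any* model in the class.

The closest technical work concerns *unique sink orientations* of cubes (Szabó & Welzl, 2001), which are the same objects as binary models with unique solutions. For orientations given by circuits, exact recognition is coNP-complete (Gärtner & Thomas, 2015), and completing a partial orientation is PSPACE-hard (Borzechowski & Weber, 2023). Bosshard and Gärtner (2017) describe the minimal orientations that lack the property. None of these results limits an auditor who is promised that the answers are either correct or far from correct. Query lower bounds for finding the sink, such as that of Schurr and Szabó (2004), do not apply either, since here one query returns the sink of any face. Ben-Sasson, Harsha, and Raskhodnikova (2005) showed that *some* properties defined by constraints of width three are hard to test, using constraints derived from random codes. Here the constraints are fixed in advance: they are the axioms of causal reasoning.

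Section 2 sets up the models and the language. Section 3 treats robust axiomatizations, Section 4 treats general testing procedures, and Section 5 concludes. The longer proofs are in the appendix.

## 2. Syntax and Semantics

The framework is that of Halpern (2000), specialized to binary variables.

### 2.1 Causal Models

Fix variables $X_1,\dots,X_n$ with range $\{0,1\}$, where $n\ge2$. A *state* is a vector $x\in\{0,1\}^n$. A *causal model* $T$ consists of functions $F_k:\{0,1\}^n\to\{0,1\}$, for $k=1,\dots,n$, where $F_k(x)$ does not depend on $x_k$. I write $F(x)$ for $(F_1(x),\dots,F_n(x))$.

An *intervention* is a vector $p\in\{0,1,*\}^n$. It sets $X_k$ to $p_k$ if $p_k\neq *$, and leaves $X_k$ alone otherwise. Let $p^{k\gets a}$ be $p$ with its $k$th entry replaced by $a\in\{0,1,*\}$. A state $x$ *solves* $p$ in $T$ if

- $x_k=p_k$ whenever $p_k\ne *$, and
- $x_k=F_k(x)$ whenever $p_k=*$.

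Let $\mathcal T_{\rm uniq}$ be the class of models in which every intervention $p$ has exactly one solution, denoted $T(p)$. A model is *recursive with respect to* a total order $\prec$ if $F_k$ depends only on the $x_j$ with $j\prec k$. Let $\mathcal T_{\rm rec}\subseteq\mathcal T_{\rm uniq}$ be the class of models that are recursive with respect to some order.

### 2.2 Syntax

The language $\mathcal L_{\rm uniq}$ consists of the Boolean combinations of formulas $[p](X_k=a)$, read "under intervention $p$, the variable $X_k$ would have value $a$". The *width* of a formula is the number of distinct interventions that occur in it. The width is at most the length, so lower bounds on width are also lower bounds on length.

### 2.3 Semantics

I need to evaluate formulas on answers that may not come from a model. A *table* is a function $\sigma:\{0,1,*\}^n\to\{0,1\}^n$ such that $\sigma(p)_k=p_k$ whenever $p_k\ne *$. It satisfies $[p](X_k=a)$ if $\sigma(p)_k=a$, and the connectives have their usual meaning. Each $T\in\mathcal T_{\rm uniq}$ has a table $p\mapsto T(p)$, and for these tables we recover the standard semantics.

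Unless stated otherwise, $p$ is uniformly distributed over $\{0,1,*\}^n$. With $k$ independent and uniform, the *distance* between $\sigma$ and $T\in\mathcal T_{\rm uniq}$ is
$$d(\sigma,T)=\Pr_{p,k}\big[\sigma(p)_k\ne T(p)_k \mid p_k=*\big].$$
This is the fraction of nontrivial counterfactual questions on which the two disagree. Since $\Pr[p_k=*]=1/3$, we have
$$d(\sigma,T)\le 3\Pr[\sigma(p)\ne T(p)].\tag{1}$$

For a class $\mathcal T'\subseteq\mathcal T_{\rm uniq}$, let $d(\sigma,\mathcal T')=\min_{T\in\mathcal T'}d(\sigma,T)$. The model whose functions are all constantly 0 and the model whose functions are all constantly 1 disagree on every nontrivial question. Hence every table satisfies
$$d(\sigma,\mathcal T_{\rm uniq})\le d(\sigma,\mathcal T_{\rm rec})\le 1/2.\tag{2}$$

## 3. Robust Axiomatizations

Every table satisfies Halpern's axioms C0, C1, C2, and C4 (tautologies, equality, definiteness, and effectiveness). For $j\neq k$, let $X_j\leadsto X_k$ be the disjunction of the formulas $[p](X_k=b)\wedge[p^{j\gets a}](X_k=1-b)$ over all $p$ with $p_j=*$ and all $a,b\in\{0,1\}$. The remaining axioms are these.

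- **C3** (composition). $\big([p](X_j=a)\wedge[p](X_k=b)\big)\Rightarrow[p^{j\gets a}](X_k=b)$, where $p_j=*$.
- **C5** (reversibility). $\big([p^{j\gets a}](X_k=b)\wedge[p^{k\gets b}](X_j=a)\big)\Rightarrow[p](X_k=b)$, where $j\ne k$ and $p_j=p_k=*$.
- **C6** (recursiveness). $\neg(X_{k_1}\leadsto X_{k_2}\wedge\dots\wedge X_{k_l}\leadsto X_{k_1})$, where $l\ge2$ and the $k_i$ are distinct.

Apply Halpern's completeness theorem to the conjunction of all the atomic formulas true in $\sigma$. It shows that $\sigma$ is the table of a model in $\mathcal T_{\rm uniq}$ iff it satisfies C3 and C5, and of a model in $\mathcal T_{\rm rec}$ iff it satisfies C3 and C6. The following definition is the quantitative version of this property.

A *$(w,\varepsilon,\delta)$-robust axiomatization* of $\mathcal T'$ is a probability distribution on formulas of $\mathcal L_{\rm uniq}$ such that

- every formula in its support has width at most $w$ and is valid in $\mathcal T'$, and
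- every table $\sigma$ with $d(\sigma,\mathcal T')\ge\varepsilon$ falsifies a formula drawn from it with probability at least $\delta$.

We would like both $w$ and $1/\delta$ to be polynomial in $n$ and $1/\varepsilon$.

For recursive models this can be achieved. Define two kinds of failure rates for a table $\sigma$.

- $\mathrm{comp}_k(\sigma)$ is the probability that $\sigma(p^{k\gets *})\ne\sigma(p^{k\gets a})$, where $a=\sigma(p^{k\gets *})_k$. This event exhibits a false instance of C3.
- For $j\ne k$, $\mathrm{aff}_{jk}(\sigma)$ is the probability that the three values $\sigma\big((p^{k\gets *})^{j\gets b}\big)_k$, for $b\in\{0,1,*\}$, are not all equal. This event exhibits a true disjunct of $X_j\leadsto X_k$.

The first theorem is a robust form of Galles and Pearl's (1998) result for a fixed causal order.

**Theorem 3.1:** *For every table $\sigma$ and total order $\prec$, there is a model $T$, recursive with respect to $\prec$, such that*
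$$\Pr[\sigma(p)\ne T(p)]\le\sum_k\mathrm{comp}_k(\sigma)+\sum_{k\prec j}\mathrm{aff}_{jk}(\sigma).$$

**Proof:** Given in the appendix. ∎

The order need not be known in advance.

**Theorem 3.2:** *For $0<\varepsilon\le1/2$, the class $\mathcal T_{\rm rec}$ on $n$ binary variables has a $(w,\varepsilon,2/3)$-robust axiomatization with $w=O(n^4\varepsilon^{-1}\log n)$. A table that falsifies one of its formulas falsifies an instance of C3 or C6.*

**Proof:** Let $\xi=\varepsilon/(3n^2)$ and draw $\lceil\xi^{-1}\ln(3n)\rceil$ independent uniform interventions. Take the formula that says two things: no sample exhibits the event defining any $\mathrm{comp}_k$, and the pairs $(j,k)$ for which some sample exhibits the event defining $\mathrm{aff}_{jk}$ form an acyclic graph. This formula holds in every table that satisfies C3 and C6. It mentions only interventions that differ from a sample in at most two entries, which gives the bound on $w$.

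Suppose that $d(\sigma,\mathcal T_{\rm rec})\ge\varepsilon$. Then either some $\mathrm{comp}_k(\sigma)$ is at least $\xi$, or the graph $\{(j,k):\mathrm{aff}_{jk}(\sigma)\ge\xi\}$ has a cycle. Otherwise, Theorem 3.1 applied to a topological order of this graph would give $\Pr[\sigma(p)\ne T(p)]<n^2\xi=\varepsilon/3$, contrary to (1).

In either case, there are at most $n$ events, each of probability at least $\xi$, such that the formula is false if each is exhibited by some sample. Each event is missed with probability at most $1/(3n)$. ∎

One might expect $\mathcal T_{\rm uniq}$ to be easier, since C3 and C5 have width at most 3. The following example gives a first indication that it is not. The underlying orientation appears in Bosshard and Gärtner (2017, Lemma 7).

**Example 3.3:** For $n\ge3$, consider the equations $X_1=X_n$ and $X_k=X_{k-1}$ for $k>1$. Every intervention has a unique solution except $(*,\dots,*)$, which has two. Let $\sigma$ give the unique solution where there is one, and let $\sigma(*,\dots,*)=(0,\dots,0)$. Then $\sigma$ satisfies C3, and it violates C5 only for $p=(*,\dots,*)$. Nevertheless, every $T\in\mathcal T_{\rm uniq}$ differs from $\sigma$ on at least a tenth of all interventions. (The calculation follows Lemma A.3.) ∎

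This example only defeats the uniform weighting of the axioms. An auditor who knows about it will check the empty intervention, and could also add derived axioms that relate many interventions at once. The next theorem shows that no such remedy works in general.

**Theorem 3.4:** *For every $\eta\in(0,1/2)$ there is a $c>0$ such that, for all sufficiently large $n$, every $(w,1/2-\eta,\delta)$-robust axiomatization of $\mathcal T_{\rm uniq}$ on $n$ binary variables has $\delta\le w^2\,2^{-cn}$.*

**Proof:** Consider the procedure that draws a formula, evaluates it on a table by looking up at most $w$ entries, and accepts if it is true. It always accepts the table of a model in $\mathcal T_{\rm uniq}$. It accepts a table at distance at least $1/2-\eta$ with probability at most $1-\delta$. Now apply Theorem 4.1 below. ∎

## 4. Testing Procedures

A *$q$-query procedure* is a randomized algorithm that requests the whole state $\sigma(p)$ for at most $q$ interventions $p$, and then accepts or rejects. Each query may depend on the earlier answers, and running time is not restricted. The procedure *$\varepsilon$-tests* $\mathcal T'$ if it accepts the table of each model in $\mathcal T'$ with probability at least $2/3$, and rejects each $\sigma$ with $d(\sigma,\mathcal T')\ge\varepsilon$ with probability at least $2/3$. This is the usual notion of property testing (Goldreich, Goldwasser, & Ron, 1998).

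Here is the main result.

**Theorem 4.1:** *For every $\eta\in(0,1/2)$ there is a $c>0$ such that, for all sufficiently large $n$, there are distributions $\mathrm{Yes}$ and $\mathrm{No}$ on tables over $n$ binary variables with the following properties.*

*(a) Every table in the support of $\mathrm{Yes}$ is the table of a model in $\mathcal T_{\rm uniq}$.*

*(b) Every table $\sigma$ in the support of $\mathrm{No}$ has $d(\sigma,\mathcal T_{\rm uniq})\ge1/2-\eta$.*

*(c) The acceptance probabilities of any $q$-query procedure under $\mathrm{Yes}$ and under $\mathrm{No}$ differ by at most $q^2\,2^{-cn}$.*

**Proof:** Given in the appendix. ∎

By (2), the constant $1/2$ cannot be increased.

The idea of the proof is as follows. Start with the model whose functions are all 0. Pick some subcubes of the state space, and inside each one let its free variables take the value 1 instead. If the subcubes are disjoint, solutions remain unique. But if two subcubes with no free variable in common share even one point, then the new equations throughout one conflict with those throughout the other. A contact that is very hard to find thus causes a defect that is very expensive to repair.

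The main step is to construct exponentially many pairs of subcube families, each covering a constant fraction of the space, in which the first family of a pair touches the second family of that pair and of no other. Two random functions select the families in use, so that detecting a contact amounts to finding a collision between these functions. A product construction and an error-correcting code then raise the distance to nearly $1/2$.

We can now compare the two classes.

**Theorem 4.2:** *Fix $\varepsilon\in(0,1/2)$. On $n$ binary variables, $\mathcal T_{\rm rec}$ can be $\varepsilon$-tested with $O(n^4\log n)$ nonadaptive queries, while the number of queries needed to $\varepsilon$-test $\mathcal T_{\rm uniq}$ is $2^{\Theta(n)}$.*

**Proof:** The first claim follows from Theorem 3.2. Theorem 4.1 with $\eta=1/2-\varepsilon$ shows that a tester for $\mathcal T_{\rm uniq}$ has $q^2\,2^{-cn}\ge1/3$.

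For the upper bound, use $n2^{n-1}$ queries to read off the model $T$ given by $F_k(x)=\sigma(x^{k\gets *})_k$. Reject if $T\notin\mathcal T_{\rm uniq}$. Otherwise, compare $\sigma$ and $T$ on $\lceil6/\varepsilon\rceil$ random interventions, and accept if they agree on all of them. The table of a model in $\mathcal T_{\rm uniq}$ is always accepted. By (1), a table at distance at least $\varepsilon$ is accepted with probability at most $\exp(-2)<1/3$. ∎

## 5. Conclusion

The exact completeness theorems for $\mathcal T_{\rm rec}$ and $\mathcal T_{\rm uniq}$ have nearly the same proof, but only the first has an efficient robust version. For binary variables and uniformly random interventions, polynomially many spot checks can certify that a black box is close to a recursive model. If every model with unique solutions is to pass the audit, then subexponentially many checks cannot certify even 51% agreement with such a model. The lower bound does not apply to evaluations that assume recursiveness, such as that of Monteiro et al. (2023), whose metrics also differ from the ones used here.

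Two questions remain open. The constant $c$ given by the proof is very small, and I do not know the correct exponent. Also, the tables in the support of $\mathrm{No}$ may violate C3 as well as C5. I do not know whether testing remains hard for tables that are promised to satisfy C3 exactly.

## Appendix A. Proofs

**Theorem 3.1:** *For every table $\sigma$ and total order $\prec$, there is a model $T$, recursive with respect to $\prec$, such that $\Pr[\sigma(p)\ne T(p)]\le\sum_k\mathrm{comp}_k(\sigma)+\sum_{k\prec j}\mathrm{aff}_{jk}(\sigma)$.*

**Proof:** The argument is a self-correction in the spirit of Blum, Luby, and Rubinfeld (1993). Assume that $\prec$ is the usual order. Choose $\rho\in\{0,1,*\}^n$ and $\omega\in\{0,1\}^n$ uniformly, independently of each other and of $p$. Let
$$a_k(p_{<k})=\sigma(p_{<k},*,\rho_{>k})_k.$$
For a state $x$, define an intervention $\pi(x)$ from left to right:
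$$\pi(x)_k=\begin{cases}*&\text{if }\omega_k=1\text{ and }a_k(\pi(x)_{<k})=x_k,\\ x_k&\text{otherwise.}\end{cases}$$
Let $F_k(x)=a_k(\pi(x)_{<k})$. This depends only on $x_{<k}$, so it defines a random recursive model $T$.

Now define a sequence of interventions $p=p^{(0)},p^{(1)},\dots,p^{(n)}$. At step $k$, let $a=a_k(p^{(k-1)}_{<k})$. If the $k$th entry of $p^{(k-1)}$ is $*$ or $a$, replace it by $*$ when $\omega_k=1$ and by $a$ when $\omega_k=0$. Otherwise change nothing.

The value $a$ does not depend on the $k$th entry, and $\omega_k$ is a fresh coin. So, for each fixed $\rho$, this step preserves the uniform distribution. Each $p^{(k)}$ is therefore uniform and independent of $\rho$.

Call step $k$ *good* if, writing $p'=p^{(k-1)}$,

1. $\sigma(p'^{\,k\gets *})_k=a_k(p'_{<k})$, and
2. the event defining $\mathrm{comp}_k$ does not occur at $p'$.

The second condition fails with probability $\mathrm{comp}_k(\sigma)$. For the first, replace $p'_j$ by $\rho_j$ for $j=k+1,\dots,n$, one entry at a time. All the intermediate interventions are uniform, so the condition fails with probability at most $\sum_{j>k}\mathrm{aff}_{jk}(\sigma)$.

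Suppose that all steps are good, and let $x=\sigma(p)$. The two conditions give $\sigma(p^{(k)})=\sigma(p^{(k-1)})$, so $\sigma(p^{(k)})=x$ for all $k$. I show by induction that $\pi(x)_{\le k}=p^{(k)}_{\le k}$. The induction hypothesis gives $F_k(x)=a$, where $a$ is the value used at step $k$. Note that $p^{(k-1)}_k=p_k$. There are three cases.

- If $p_k=*$, then $x_k=a$ by the first condition.
- If $p_k=a$, then $x_k=a$ because $\sigma$ is a table.
- If $p_k=1-a$, then $x_k=1-a$ for the same reason.

In each case the definitions give $\pi(x)_k=p^{(k)}_k$. The first case also shows that $x_k=F_k(x)$ whenever $p_k=*$. Thus $x=T(p)$.

The stated bound therefore holds on average over $\rho$ and $\omega$, and so holds for some choice of them. ∎

The rest of the appendix proves Theorem 4.1.

### A.1 Three Facts about Unique Solutions

Given a model, orient each edge of the cube in direction $k$ toward its endpoint $x$ with $x_k=F_k(x)$. The solutions of $p$ are then the sinks of the face $p$, and the outgoing directions at $x$ are given by the vector $x\oplus F(x)$. Szabó and Welzl (2001, Lemma 2.3) prove that every face has a unique sink iff any two distinct vertices differ in some direction that is outgoing at exactly one of them. In the present notation, this gives the following.

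**Lemma A.1** (Szabó and Welzl)**:** *If $T\in\mathcal T_{\rm uniq}$ and $x\ne x'$, then there is a $k$ with $x_k\ne x'_k$ and $F_k(x)=F_k(x')$.*

The next lemma is essentially the construction that Halpern (2000) uses to discard variables.

**Lemma A.2:** *Let $T\in\mathcal T_{\rm uniq}$, split its variables into two sets, and fix an intervention $p'$ on the second set. There are a model $T'\in\mathcal T_{\rm uniq}$ on the first set and a function $\psi$ such that $T(p,p')=\big(T'(p),\psi(T'(p))\big)$ for all $p$.*

**Proof:** For a state $u$ of the first set, let $\psi(u)$ be the second part of $T(u,p')$, and let $F'_k(u)=T(u^{k\gets *},p')_k$. Any solution of $(p,p')$ with first part $u$ also solves $(u,p')$, so it equals $(u,\psi(u))$. Hence $F'_k(u)=u_k$ iff $(u,\psi(u))$ solves $(u^{k\gets *},p')$, which holds iff $F_k(u,\psi(u))=u_k$. Therefore $u$ solves $p$ in $T'$ iff $(u,\psi(u))$ solves $(p,p')$ in $T$. ∎

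For $x,b\in\{0,1\}^n$, let $\mathrm{Box}(x,b)$ be the set of interventions $p$ such that, for every $k$, either $p_k=x_k$, or $p_k=*$ and $b_k=x_k$. Its probability is
$$m(x,b)=3^{-n}\,2^{|\{k\,:\,b_k=x_k\}|}.$$
For $T\in\mathcal T_{\rm uniq}$, we have $T(p)=x$ iff $p\in\mathrm{Box}(x,F(x))$. In particular, $\sum_x m(x,F(x))=1$.

**Lemma A.3:** *Let $T\in\mathcal T_{\rm uniq}$, let $H$ be a set of states, and let $G:H\to\{0,1\}^n$. Let $\Delta(x)$ be the Hamming distance between $F(x)$ and $G(x)$. Then*
$$\Pr\big[T(p)\in H\text{ and }p\in\mathrm{Box}(T(p),G(T(p)))\big]\le\Big(\sum_{x\in H}m(x,G(x))\,2^{-\Delta(x)}\Big)^{1/2}.$$

**Proof:** The left side is the sum over $x\in H$ of the probability of $\mathrm{Box}(x,F(x))\cap\mathrm{Box}(x,G(x))$. Comparing one coordinate at a time shows that this probability is
$$\big(m(x,F(x))\,m(x,G(x))\,2^{-\Delta(x)}\big)^{1/2}.$$
Now apply the Cauchy–Schwarz inequality. ∎

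To finish Example 3.3, let $H$ contain all states and let $G$ be given by the cyclic equations. The masses $m(x,G(x))$ sum to $1+3^{-n}$, and a state $x$ and its complement $\bar x$ have the same mass. Since $G(x)$ and $G(\bar x)$ differ everywhere, Lemma A.1 gives $\Delta(x)+\Delta(\bar x)\ge1$. So $\Pr[\sigma(p)=T(p)]\le\big(\tfrac34(1+3^{-n})\big)^{1/2}<0.9$.

### A.2 The Subcube Families

A *subcube* is a set of binary vectors obtained by fixing some coordinates and leaving the others *free*. Let $\mu$ denote, in any dimension, the product measure under which each bit is 1 with probability $1/3$. From now on, $t$ is a large integer and
$$\gamma=1/2000,\qquad M=\lfloor2^{\gamma t}\rfloor,\qquad [M]=\{1,\dots,M\}.$$
A *label* is an element of $[M]\times\{0,1\}$.

The next lemma plays the role that the induced matchings of Ruzsa and Szemerédi (1978) play in the testing lower bounds of Fischer et al. (2002). The device of moving the ends of blocks around a ring was suggested by stationary mass transport models (Evans, Majumdar, & Zia, 2004). No result from these papers is needed.

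**Lemma A.4:** *For all sufficiently large $t$, there are index sets $V_e$, one for each label $e$, and subcubes $A_e(v),B_e(v)\subseteq\{0,1\}^{8t}$ for $v\in V_e$, with the following properties.*

*(a) For each $e$, the subcubes $A_e(v)$ are pairwise disjoint, and so are the subcubes $B_e(v)$.*

*(b) $A_e(v)$ and $B_e(v)$ intersect, have no free coordinate in common, and have the same $\mu$-measure.*

*(c) For each $e$, $\sum_{v\in V_e}\mu(A_e(v))\ge\gamma/2$.*

*(d) If $e\ne e'$, then $A_e(v)\cap B_{e'}(v')=\emptyset$ for all $v\in V_e$ and $v'\in V_{e'}$.*

**Proof:** Read $x\in\{0,1\}^{8t}$ as a cyclic word of $4t$ letters, two bits per letter. Write the letter 00 as $\circ$. The letters 10 and 01 are the *signs* $+1$ and $-1$, and 11 is a *blank*. Under $\mu$, these four letters have probabilities $4/9$, $2/9$, $2/9$, and $1/9$.

Call $x$ *proper* if it contains both a $\circ$ and a sign. Ignoring the blanks, a proper word alternates between *blocks* (maximal runs of signs) and *gaps* (maximal runs of $\circ$). A gap is *long* if it has at least two letters. Number the nonblank positions $1,\dots,\ell$ in order, and define the *height* of $x$ by
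$$h(x)=\frac1\ell\sum_{\text{blocks}}(\text{number of the first position}+\text{number of the last position})\ \in\mathbb R/\mathbb Z.$$
Here "first" and "last" refer to the cyclic order.

*The subcubes.* Let $s\in\{\pm1\}^{4t}$. Call a block *$s$-null* if the sum of its signs, with the sign in original position $j$ multiplied by $s_j$, is divisible by 3. An $s$-null block has at least two letters, and it ceases to be $s$-null if one letter is removed.

Let $v$ be a proper word with no $s$-null block. Let $A_s(v)$ be the set of proper words that become $v$ when the *last* letter of each $s$-null block is replaced by $\circ$. Define $B_s(v)$ in the same way, using the *first* letter. As $v$ varies, the sets $A_s(v)$ partition the proper words, and so do the sets $B_s(v)$. This will give (a).

The words in $A_s(v)$ are exactly those obtained from $v$ by choosing some long gaps and replacing the first letter of each by the unique sign that makes the preceding block $s$-null. Each such replacement changes one particular bit from 0 to 1, regardless of the other replacements. So $A_s(v)$ is a subcube with one free coordinate in the first letter of each long gap of $v$. Likewise, $B_s(v)$ is a subcube with one free coordinate in the last letter of each long gap.

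Both subcubes contain $v$, and they have no free coordinate in common. If $v$ has $l$ long gaps, both have measure $(3/2)^l\mu(v)$. This will give (b).

*The labels.* A Hamming ball of radius $t/4$ contains at most a fraction $\exp(-t/8)$ of $\{\pm1\}^t$. So we can greedily choose $\lceil\exp(\gamma t)\rceil$ vectors at pairwise distance at least $t/4$. Turn each into a vector $s\in\{\pm1\}^{4t}$ by putting its $i$th entry in position $4i-1$ and putting $+1$ elsewhere. Let $\mathcal C$ be the resulting set.

For $s\in\mathcal C$, call $v$ *$s$-good* if it is proper, has no $s$-null block, and has at least $4\gamma t$ blocks that are $s'$-null for each $s'\in\mathcal C\setminus\{s\}$. I claim that, for large $t$,
$$\sum_{v\ s\text{-good}}\mu(A_s(v))\ge1/2.\tag{3}$$

To see this, fix $s'\ne s$ and draw $x$ from $\mu$. For each of the at least $t/4$ indices $i$ with $s_{4i-1}\ne s'_{4i-1}$, consider the event that positions $4i-3,\dots,4i$ of $x$ read
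$$\circ,\quad a,\quad s_{4i-1}a,\quad \circ$$
for some sign $a$. These events are independent, and each has probability $2(4/9)^2(2/9)^2>1/52$. Each produces a block that is $s'$-null but not $s$-null. Such a block is also a block of the word $v$ for which $x\in A_s(v)$.

By the Chernoff bound, at least $t/416>4\gamma t$ of the events occur, except with probability at most $\exp(-t/1664)$. Since $|\mathcal C|\exp(-t/1664)\to0$, a union bound over $s'$ proves (3).

Divide $\mathbb R/\mathbb Z$ into $1/\gamma$ half-open arcs of length $\gamma$. By (3), for each $s$ there is an arc such that the $s$-good words with height in that arc contribute at least $\gamma/2$ to the sum. One arc serves for at least $\gamma|\mathcal C|$ vectors $s$, and $\gamma|\mathcal C|\ge2M$ for large $t$. Identify $2M$ of these vectors with the labels, and let $V_s$ consist of the $s$-good words with height in this arc. Now (a), (b), and (c) hold.

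*Separation.* To prove (d), suppose that $x\in A_s(v)\cap B_{s'}(v')$, where $s\ne s'$, $v\in V_s$, and $v'\in V_{s'}$. The three words have their blanks in the same positions, and so have the same $\ell$. Let $\alpha$ and $\beta$ be the numbers of $s$-null and $s'$-null blocks of $x$, respectively. Then $h(v)=h(x)-\alpha/\ell$ and $h(v')=h(x)+\beta/\ell$, so
$$h(v')-h(v)=(\alpha+\beta)/\ell\pmod 1.$$

A null block and the gap after it occupy at least three nonblank positions, so $\alpha,\beta\le\ell/3$. On the other hand, each $s'$-null block of $v$ is either extended in $x$, and then counted by $\alpha$, or unchanged in $x$, and then counted by $\beta$. So $\alpha+\beta\ge4\gamma t\ge\gamma\ell$.

Thus $h(v')-h(v)$ lies in $[\gamma,2/3]$ modulo 1. This is impossible for two points of one half-open arc of length $\gamma$. ∎

### A.3 The Basic Tables

The basic tables have $10t$ variables. Write a state as $(w,y,z)$, where $w\in\{0,1\}^{8t}$ and $y,z\in\{0,1\}^t$. The parameters of a basic table are functions $f,g:\{0,1\}^t\to[M]$, a function $\tau:[M]\to\{0,1\}$, and a bit $\theta$. They determine labels
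$$e_A(z)=\big(f(z),\,\tau(f(z))\big),\qquad e_B(y)=\big(g(y),\,\tau(g(y))\oplus\theta\big).$$
The following subcubes are called *cells*:

- the *$A$-cells* $A_e(v)\times\{0,1\}^t\times\{z\}$, where $e=e_A(z)$ and $v\in V_e$;
- the *$B$-cells* $B_e(v)\times\{y\}\times\{0,1\}^t$, where $e=e_B(y)$ and $v\in V_e$;
- the singletons $\{x\}$, where $x$ lies in no $A$-cell and no $B$-cell.

By Lemma A.4(a), cells of the same kind are disjoint. Call a state *clean* if it lies in only one cell. By Lemma A.4(d), if $(w,y,z)$ is not clean, then $e_A(z)=e_B(y)$, so $\theta=0$ and $f(z)=g(y)$.

For a cell $Q$, let $\chi_Q$ be the indicator vector of its free coordinates. For an intervention $p$, let $p^0$ be the state obtained by replacing each $*$ by 0. Let $Q(p)$ be the cell containing $p^0$, taking the $A$-cell if there are two. The *basic table* $\sigma$ is given by
$$\sigma(p)_k=(\chi_{Q(p)})_k\quad\text{whenever }p_k=*.$$
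Since $\sigma(p)$ differs from $p^0$ only in free coordinates of $Q(p)$, we have
$$\sigma(p)\in Q(p)\quad\text{and}\quad p\in\mathrm{Box}(\sigma(p),\chi_{Q(p)}).\tag{4}$$

The next lemma is an instance of the reorientation of subcubes used by Schurr and Szabó (2004).

**Lemma A.5:** *If $\theta=1$, then $\sigma$ is the table of a model in $\mathcal T_{\rm uniq}$.*

**Proof:** The cells partition the states. Let $F(x)=\chi_Q$ for $x\in Q$. Then $F_k(x)=1$ iff $x$ and its neighbor in direction $k$ lie in the same cell, so $F_k$ does not depend on $x_k$. By (4), $\sigma(p)$ solves $p$.

Conversely, suppose that $x\in Q$ solves $p$. Every $k$ with $p_k=*$ and $x_k=1$ is free in $Q$, so $p^0\in Q$. Hence $Q=Q(p)$ and $x=\sigma(p)$. ∎

Call $(f,g)$ *balanced* if $\mu(f^{-1}(i))$ and $\mu(g^{-1}(i))$ lie in $[1/(2M),\,2/M]$ for every $i\in[M]$. Let $\sigma^r$ be the table on $r$ disjoint copies of the variables that applies $\sigma$ to each copy separately. The proof of the next lemma adapts the fractional clique cover argument that Shannon (1956) used for products of graphs.

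**Lemma A.6:** *For all sufficiently large $t$, the following holds. If $\theta=0$ and $(f,g)$ is balanced, then for every $r\geq1$ and every $T\in\mathcal T_{\rm uniq}$ on $10tr$ variables,*
$$\Pr[T(p)=\sigma^r(p)]\le4r/M+\exp(-\gamma r/400).$$

**Proof:** I first analyze one copy. For $x\in Q$, the mass $m(x,\chi_Q)$ is a product over the coordinates. A fixed coordinate of $Q$ contributes its $\mu$-probability. A free coordinate contributes its probability under the product measure $\nu$ in which each bit is 1 with probability $2/3$. In particular, $\sum_{x\in Q}m(x,\chi_Q)=\mu(Q)$.

*Unclean states are negligible.* An unclean state has $f(z)=g(y)$. So the total of $m(x,\chi_Q)$ over all $A$-cells $Q$ and unclean $x\in Q$ is at most $\sum_y\nu(y)\,\mu(f^{-1}(g(y)))\le2/M$. The $B$-cells are symmetric, so
$$\sum_Q\ \sum_{x\in Q\text{ unclean}}m(x,\chi_Q)\le4/M.\tag{5}$$
By (4) and (5), $\sigma(p)$ is clean except with probability at most $4/M$.

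For a clean state $x\in Q$, write $G(x)=\chi_Q$ and $m(x)=m(x,\chi_Q)$. Let $Z=\sum_{x\text{ clean}}m(x)$. Then
$$Z\le\sum_Q\mu(Q)=1+\mu(\text{unclean states})\le1+2/M.$$

*Many clean states clash.* Say that two distinct clean states $x$ and $x'$ *clash* if $G(x)_k\ne G(x')_k$ for every $k$ with $x_k\ne x'_k$.

Take $i\in[M]$, $e=(i,\tau(i))$, $v\in V_e$, $z\in f^{-1}(i)$, and $y\in g^{-1}(i)$. Since $\theta=0$, both
$$Q=A_e(v)\times\{0,1\}^t\times\{z\}\quad\text{and}\quad Q'=B_e(v)\times\{y\}\times\{0,1\}^t$$
are cells. Call them *partners*. By Lemma A.4(b), partners intersect and have no free coordinate in common. Thus, if $x\in Q$ and $x'\in Q'$ differ in a coordinate, that coordinate is free in exactly one of $Q$ and $Q'$. If $x$ and $x'$ are clean, then they are also distinct, so they clash.

For all partners $Q,Q'$, give each pair $(x,x')\in Q\times Q'$ the weight
$$\kappa(x,x')=\frac M2\cdot\frac{m(x,\chi_Q)\,m(x',\chi_{Q'})}{\mu(A_e(v))}.$$
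Recall that $\mu(A_e(v))=\mu(B_e(v))$. For fixed $x\in Q$, the sum of the weights over all partners $Q'$ and all $x'\in Q'$ is therefore
$$\frac M2\,m(x,\chi_Q)\,\mu(g^{-1}(i))\le m(x,\chi_Q).$$
The symmetric bound holds for fixed $x'\in Q'$. By Lemma A.4(c), the total weight is
$$\sum_{i\in[M]}\frac M2\,\mu(f^{-1}(i))\,\mu(g^{-1}(i))\sum_{v\in V_e}\mu(A_e(v))\ \ge\ M\cdot\frac M2\cdot\frac1{4M^2}\cdot\frac\gamma2=\frac\gamma{16}.$$

Discard the pairs with an unclean member. By (5), this removes weight at most $4/M$, which leaves at least $\gamma/32$ for large $t$. Consequently, on the clean states we can write
$$m=\sum_K\lambda_K\,U_K.\tag{6}$$
Here $K$ ranges over singletons and clashing pairs, $U_K$ is the uniform distribution on $K$, and $\lambda_K\ge0$. Each remaining pair gets coefficient $2\kappa$, and the singletons take the leftover mass. The coefficients sum to $Z$, and those of the pairs sum to at least $\gamma/16$.

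*The product.* Let $H$ be the set of states of the $r$ copies that are clean in every copy. Extend $G$ to $H$ by concatenation and $m$ by multiplication. Let $F$ give the equations of $T$, and let $\Delta$ be as in Lemma A.3.

Consider a product $K_1\times\dots\times K_r$ of sets from (6), and let $P$ be the set of indices $i$ for which $K_i$ is a pair. For $x$ in this product, let $C(x)$ be the set of $i\in P$ such that $F(x)$ and $G(x)$ differ somewhere in copy $i$. Clearly $\Delta(x)\ge|C(x)|$.

Suppose that two distinct states $x,x'$ in the product have $C(x)=C(x')=C$ and agree on the copies in $C$. Every variable $k$ on which they differ then lies in a copy in $P\setminus C$, so
$$F_k(x)=G(x)_k\ne G(x')_k=F_k(x').$$
This contradicts Lemma A.1. So at most $2^{|C|}$ states in the product have $C(x)=C$, and the average of $4^{-\Delta(x)}$ over the product is at most
$$2^{-|P|}\sum_{C\subseteq P}2^{|C|}4^{-|C|}=(3/4)^{|P|}.$$

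Expanding $m$ by (6) in every copy now gives $\sum_{x\in H}m(x)4^{-\Delta(x)}\le(Z-\gamma/64)^r$. By Cauchy–Schwarz, for large $t$,
$$\sum_{x\in H}m(x)2^{-\Delta(x)}\le\big(Z(Z-\gamma/64)\big)^{r/2}\le(1-\gamma/100)^{r/2}.$$

Finally, $\sigma^r(p)\notin H$ with probability at most $4r/M$. If $T(p)=\sigma^r(p)\in H$, then by (4) the event in Lemma A.3 occurs. That event has probability at most $(1-\gamma/100)^{r/4}\le\exp(-\gamma r/400)$. ∎

The answers of the product table cannot even be decoded from those of a model with unique solutions.

**Lemma A.7:** *Under the hypotheses of Lemma A.6, let $R=Jr$ for an integer $J\ge1$. For every $T\in\mathcal T_{\rm uniq}$ on $10tR$ variables and every function $D$ from states to states,*
$$\Pr[D(T(p))=\sigma^R(p)]\le2^{-J}+4R/M+J\exp(-\gamma r/400).$$

**Proof:** Conditional on $T(p)=u$, the intervention $p$ is uniform on $\mathrm{Box}(u,F(u))$. So its entries are independent, and each is $*$ with probability at most $1/2$. The states $u$ and $\sigma^R(p)$ can differ only where $p$ is $*$. Hence, if $D(u)$ differs from $u$ in at least $J$ coordinates, the conditional probability that $D(u)=\sigma^R(p)$ is at most $2^{-J}$.

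It remains to bound the probability that $T(p)$ and $\sigma^R(p)$ differ in fewer than $J$ coordinates. Divide the copies into $J$ groups of $r$. In this event, the two states agree on some entire group. Fix a group and condition on the intervention outside it. By Lemma A.2, the answers of $T$ on the group are then those of a model in $\mathcal T_{\rm uniq}$, so Lemma A.6 applies. A union bound over the groups completes the proof. ∎

### A.4 The Lower Bound

**Theorem 4.1:** *For every $\eta\in(0,1/2)$ there is a $c>0$ such that, for all sufficiently large $n$, there are distributions $\mathrm{Yes}$ and $\mathrm{No}$ on tables over $n$ binary variables such that (a) $\mathrm{Yes}$ is supported on tables of models in $\mathcal T_{\rm uniq}$; (b) $\mathrm{No}$ is supported on tables at distance at least $1/2-\eta$ from $\mathcal T_{\rm uniq}$; and (c) the acceptance probabilities of any $q$-query procedure under the two differ by at most $q^2\,2^{-cn}$.*

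**Proof:** Let $\zeta=\eta^2/9$. Choose $J$ with $2^{-J}\le\zeta/3$, then choose $r$ with $J\exp(-\gamma r/400)\le\zeta/3$, and let $R=Jr$. These constants depend only on $\eta$. Let
$$t=\Big\lfloor\frac{\zeta^2n}{50R}\Big\rfloor,\qquad n_0=10tR,\qquad N=n-n_0.$$
Then $n_0\le\zeta^2n/5$ and $N\ge4n/5\ge4n_0/\zeta^2$. For large $n$ we have $4R/M\le\zeta/3$, so the bound in Lemma A.7 is at most $\zeta$.

*The code.* The last $N$ variables will hold an encoding of the first $n_0$. Given functions $E_1,\dots,E_N:\{0,1\}^{n_0}\to\{0,1\}$, call a set $S\subseteq\{1,\dots,N\}$ *bad* if there are $x\ne x'$ with
$$\sum_{j\in S}(-1)^{E_j(x)+E_j(x')}>\zeta N.$$
Choose the functions uniformly at random. By Hoeffding's inequality and a union bound, each fixed $S$ is bad with probability at most $4^{n_0}\exp(-\zeta^2N/2)\le4^{n_0}\exp(-2n_0)$. This is at most $\zeta$ for large $n$. So we can fix the functions $E_j$ in such a way that a random set $S$, containing each index independently with probability $1/3$, is bad with probability at most $\zeta$.

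*The distributions.* Write an intervention on the $n$ variables as $(p,p')$, where $p$ has length $n_0$. Given a basic table $\sigma$, define $\hat\sigma(p,p')$ as follows. Its first $n_0$ entries are $x=\sigma^R(p)$. The rest are obtained from $p'$ by replacing a $*$ in position $j$ by $E_j(x)$.

Choose $f$, $g$, and $\tau$ uniformly and independently. Let $\mathrm{Yes}$ be the distribution of $\hat\sigma$ when $\theta=1$. Let $\mathrm{No}$ be its distribution when $\theta=0$, conditional on $(f,g)$ being balanced.

Each of the $2M$ quantities $\mu(f^{-1}(i))$ and $\mu(g^{-1}(i))$ has mean $1/M$ and variance at most $M^{-1}\sum_z\mu(z)^2=(5/9)^t/M$. By Chebyshev's inequality, for large $t$,
$$\Pr[(f,g)\text{ is not balanced}]\le8M^2(5/9)^t\le1/M.\tag{7}$$

*Part (a).* Take $R$ copies of the model from Lemma A.5, and give the $j$th remaining variable the equation $E_j$. The resulting model has unique solutions, and its table is $\hat\sigma$.

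*Part (b).* Fix $\hat\sigma$ in the support of $\mathrm{No}$, and fix any $T\in\mathcal T_{\rm uniq}$. Draw $(p,p')$ uniformly. Let $S=\{j:p'_j=*\}$ and $x=\sigma^R(p)$, and write $T(p,p')=(u,u')$, where $u$ has length $n_0$.

By Lemma A.2, for each fixed $p'$, the state $u$ is the solution of $p$ in some model with unique solutions, and $u'$ is a function of $u$. Apply Lemma A.7 to that model, taking $D(u)$ to be the most likely value of $x$ given $p'$ and $u$. This gives
$$\mathbb E\Big[\max_{x_0}\Pr[x=x_0\mid p',u]\Big]\le\zeta.$$
So if $x'$ is a conditionally independent copy of $x$ given $(p',u)$, then $\Pr[x=x']\le\zeta$.

What follows is the standard second-moment argument behind the Johnson bound for codes. Let
$$\Gamma=\mathbb E\Big[\frac1N\sum_{j\in S}(-1)^{E_j(x)+u'_j}\Big],\qquad b_j=\mathbb E\big[(-1)^{E_j(x)}\mid p',u\big].$$
Both $S$ and $u'$ are determined by $(p',u)$, so $|\Gamma|\le\mathbb E\big[\frac1N\sum_{j\in S}|b_j|\big]$. By Cauchy–Schwarz,
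$$\Gamma^2\le\mathbb E\Big[\frac1N\sum_{j\in S}b_j^2\Big]=\mathbb E\Big[\frac1N\sum_{j\in S}(-1)^{E_j(x)+E_j(x')}\Big]\le\Pr[x=x']+\Pr[S\text{ is bad}]+\zeta\le3\zeta.$$

Each index lies in $S$ with probability $1/3$. So, among the nontrivial questions about the last $N$ variables, the fraction on which $T$ agrees with $\hat\sigma$ is
$$\frac12+\frac32\Gamma\le\frac12+\frac{\sqrt3}{2}\eta.$$
Questions about the other variables make up a fraction $n_0/n\le\zeta^2/5<\eta/10$ of all the nontrivial questions. The overall agreement is therefore less than $1/2+\eta$, and $d(\hat\sigma,T)\ge1/2-\eta$.

*Part (c).* We may assume that $q\ge1$. First omit the conditioning on balance, and compare the experiments with $\theta=0$ and $\theta=1$.

If $p^0=(w,y,z)$, then the value $\sigma(p)$ of a basic table is determined by $p$, $e_A(z)$, and $e_B(y)$, by a rule that does not otherwise involve $\theta$. So $q$ queries to $\hat\sigma$ can be answered by revealing at most $Rq$ values of $e_A$ and at most $Rq$ values of $e_B$.

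Generate these values only as they are needed. At a new argument of either function, the first component $i$ of the label is uniform on $[M]$ and independent of the past. If $i$ has already occurred for the same function, the second component repeats its earlier value. If $i$ has occurred for neither function, the second component is a fresh uniform bit.

These rules are the same for both values of $\theta$. The two experiments can therefore be coupled so that they are identical until some $i$ has occurred for both functions. At most $2Rq$ values are revealed, and each causes this event with probability at most $Rq/M$. So the acceptance probabilities differ by at most $2R^2q^2/M$.

By (7), conditioning on balance changes an acceptance probability by at most $1/M$. The total difference is at most $3R^2q^2/M$. Since $M=\lfloor2^{\gamma t}\rfloor$, this is at most $q^2\,2^{-cn}$ for $c=\gamma\zeta^2/(100R)$ and all sufficiently large $n$. ∎
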